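# On the detection limit of high dimensional time series recorded by unsynchronized sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian signal generated by a fixed number of sources is recorded over $N$ samples by $M$ sensors. Each sensor adds an independent Gaussian noise of unknown spectrum, and has an unknown phase and an unknown delay in $\{0,\dots,L-1\}$. We study when the signal can be detected as $M,L,N\to\infty$ with $L=o(N)$. Suppose first that $M=O(N)$, that the spectra are smooth, that the noise spectra are bounded below, that the signal to noise ratio (SNR) is $O(1/M)$, and that no sensor receives more than a constant multiple of the average signal power. We prove a sharp threshold, reached when some group of sensors carries $\log L$ nats of Kullback–Leibler information per member. Below it, no test is asymptotically better than a random guess. Above it, a test based on realigned spectral coherence matrices is consistent, without knowledge of the filter, the noise or the number of sources. We then treat larger arrays, with $M\gg N/\log L$ and $M=NL^{\beta+o(1)}$, for one white source received with equal SNRs in white noise and $L$ at least a power of $N$. For $\beta<1/2$ the critical SNR is $a^*(\beta)\log L/N$, with an explicit $a^*(\beta)\in(1/4,1]$. For $\beta>1/2$ it has order $L^{1/4}(MN)^{-1/2}$. Except in this last regime, our tests use exhaustive search.

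**Keywords:** Detection limits, spectral coherence, unknown delays, high dimensional statistics, phase transitions

## 1. Introduction

When the noise spectra of a sensor network are unknown, a weak source cannot be recognized from the power it adds. It can only be recognized from the dependence it creates between sensors. Likelihood ratio tests for this problem were developed in [3]. Rosuel, Vallet, Loubaton and Mestre [1, 2] studied it for wideband signals and a large number $M$ of sensors, at an SNR $\rho=O(1/M)$. They proved that the largest eigenvalue of the spectral coherence matrix (SCM), smoothed over $B$ frequencies, gives a consistent test once the whitened signal spectrum exceeds $\sqrt{M/B}$. Null distributions of other statistics of the SCM were obtained in [4].

The results of [1, 2] concern particular tests, and their memory assumption on the filter excludes delays that grow with the sample size. In a widely spread network, however, propagation times and clock offsets are unknown and may span many samples. Each sensor then brings signal energy, but also one more delay to be found. Radio astronomers search for all these delays jointly [5], and a version with two sensors is studied in [6]. The basic question is how weak a source such a network can detect by any method, and how this depends on its size.

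Several related models have been analysed. The comparison of a divergence with the logarithm of a timing uncertainty appears in [7], for a known pattern and one receiver. For synchronization over a fixed finite group in Wigner noise, [8] gives necessary and sufficient conditions that differ by a constant factor. Sharp constants were found by conditioned second moments for submatrix localization with many blocks [9] and for unlabeled networks [10]. The closest model is multi-reference alignment, in which a waveform is estimated from cyclically shifted copies in noise of known level. Romanov, Bendory and Ordentlich [11] found a transition in its sample complexity at the SNR where a known waveform can be located in a single record, and gave lower bounds below that SNR. To our knowledge, the detection limit of a large uncalibrated array with unknown delays has not been determined.

In this paper, we obtain this limit for the dynamic model of [1] with delays in a range $L=o(N)$, under the smoothness and balance assumptions of Section 2. The threshold is $\theta_N=1$, where $\theta_N$ is defined in (4). Section 3 proves impossibility below it, and Section 4 gives a consistent test above it. Section 5 treats much larger arrays, for one white source received with equal SNRs in white noise. For that source, the results combine as follows. The last three lines assume $M\log L\gg N$, $M=NL^{\beta+o(1)}$ and $\log N=O(\log L)$.

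| Size of the array | Critical SNR per sensor |
|---|---|
| $M\log L/N\to0$ | $\rho\sim\sqrt{2\log L/(MN)}$ |
| $M\log L/N\to\kappa\in(0,\infty)$ | $M\rho-\log(1+M\rho)\to\kappa$ |
| $0\le\beta\le1/3$ | $\rho\sim(\sqrt{1+\beta}-\sqrt\beta)^2\,\log L/N$ |
| $1/3\le\beta<1/2$ | $\rho\sim\frac{1-\beta}2\,\log L/N$ |
| $\beta>1/2$ | $\rho\asymp L^{1/4}/\sqrt{MN}$ |

Thus the gain from additional sensors saturates near $M=N/\log L$. Enlarging the array by a further factor of almost $\sqrt L$ lowers the critical SNR by less than a factor $4$. The gain then resumes, through a different mechanism.

*General notations.* We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues, and $d_{TV}$ for total variation. Complex Gaussian variables are circular. The positive constants $C,c$ do not depend on $N$, the delays or the phases. "W.h.p." means with probability tending to one. We often use the Hanson–Wright inequality [17]: if $\mathbf x$ has independent standard Gaussian or sign entries and $\mathbf G$ is Hermitian, then

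$$\mathbb P\big(|\mathbf x^*\mathbf G\mathbf x-\operatorname{tr}\mathbf G|>t\big)\le2\exp\big(-c\min(t^2/\|\mathbf G\|_F^2,\ t/\|\mathbf G\|)\big).\tag{1}$$

In particular, if $\|\mathbf G\|_F\to0$, every fixed exponential moment of $|\mathbf x^*\mathbf G\mathbf x-\operatorname{tr}\mathbf G|$ tends to $1$.

## 2. Model and assumptions

For $m\le M$ and $n=1,\dots,N$, we test

$$\mathcal H_0:\ y_{m,n}=v_{m,n}\qquad\text{against}\qquad\mathcal H_1:\ y_{m,n}=e^{\mathrm i\varphi_m}u_{m,n-\tau_m}+v_{m,n}.\tag{2}$$

The phases $\varphi_m$ and the delays $\tau_m\in\{0,\dots,L-1\}$ are unknown. The signal is $u_{m,n}=\sum_{k\ge0}\mathbf h_{m,k}\boldsymbol\epsilon_{n-k}$, where the $\mathbf h_{m,k}$ are $1\times K$ rows and $(\boldsymbol\epsilon_n)$ is an $\mathcal N_{\mathbb C^K}(\mathbf 0,\mathbf I)$ white noise. We put $\mathbf h_m(\nu)=\sum_k\mathbf h_{m,k}e^{-2\mathrm i\pi k\nu}$. The noises $(v_{m,n})_n$ are centered stationary Gaussian series, independent of each other and of the signal, with covariances $r_m(k)$ and spectral densities $s_m(\nu)$.

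All quantities except $K$ may depend on $N$. Throughout the paper,

$$M\to\infty,\qquad L\to\infty,\qquad L/N\to0,\qquad\Lambda:=\log L.\tag{3}$$

The noise assumption is that of [1].

**Assumption 1.** Uniformly in $m$ and $N$, $\sum_k(1+k^2)|r_m(k)|\le C$ and $\inf_\nu s_m(\nu)\ge c$.

Let $\rho=M^{-1}\sum_m\mathbb E|u_{m,n}|^2>0$ and $\gamma=M\rho$.

**Assumption 2.** Uniformly in $m$ and $N$, $\gamma\le C$ and $\sum_k(1+k^2)\|\mathbf h_{m,k}\|\le C\sqrt\rho$.

The first condition is the low SNR regime of [1]. The second asks that the responses be smooth once the delays are removed, and that no sensor dominate. Some sensors may receive no signal.

Let $f(x)=x-\log(1+x)$. For a set $A$ of sensors, define

$$\boldsymbol\Gamma_A(\nu)=\sum_{m\in A}\frac{\mathbf h_m(\nu)^*\mathbf h_m(\nu)}{s_m(\nu)},\qquad D(A)=\int_0^1\operatorname{tr}f(\boldsymbol\Gamma_A(\nu))\,\mathrm d\nu,\qquad\theta_N=\max_{A\ne\emptyset}\frac{N\,D(A)}{|A|\,\Lambda}.\tag{4}$$

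Here $D(A)$ is the Kullback–Leibler divergence per sample between signal plus noise and noise alone, on the synchronized subarray $A$. Since $f(x)\asymp x^2$ on bounded intervals, the assumptions give

$$D(A)\le C|A|^2\rho^2,\qquad D(\{1,\dots,M\})\ge c\gamma^2,\qquad\theta_N\asymp\frac{N\gamma^2}{M\Lambda}.\tag{5}$$

## 3. Asymptotic behaviour of the likelihood ratio

Let $P$ be the law of the data under $\mathcal H_1$ when the delays and phases are independent and uniform. Let $Q$ be the law of pure noise with spectra $s_m+\|\mathbf h_m\|^2$. This noise also satisfies Assumption 1.

**Theorem 1.** *Under Assumptions 1 and 2, if $M=O(N)$ and $\limsup\theta_N<1$, then $d_{TV}(P,Q)\to0$.*

Thus the two error probabilities of any test of $Q$ against $P$ sum to $1-o(1)$, even if the test knows both laws.

The proof splits the likelihood ratio according to the overlap between a candidate and the truth, in the spirit of [12]. Large overlaps are handled by conditioning, as in [9]. Here the conditioning is on the subarray that the candidate aligns.

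**Lemma 1.** *Let $\mathcal L=\mathrm dP/\mathrm dQ=\mathcal L_1+\mathcal L_2$, where $\mathcal L_1,\mathcal L_2\ge0$ may also depend on the hidden variables. If $\mathbb E_P\mathcal L_1\le1+o(1)$ and $\mathcal L_2\to0$ in $P$-probability, then $d_{TV}(P,Q)\to0$.*

*Proof.* Since $\mathbb E_P\mathcal L^{-1}\le1$, we have $\mathbb E_P[(\mathcal L+\mathcal L^{-1}-2)\mathbb 1_{\mathcal L_2\le t}]\le t+o(1)$ for every $t>0$. Hence $\mathcal L\to1$ in probability, and $d_{TV}(P,Q)=\mathbb E_P(1-\mathcal L^{-1})_+\to0$. ∎

We now prove Theorem 1. By (5), we may use throughout that $N\gamma^2\le CM\Lambda$, that is, $N\rho^2\le C\Lambda/M$.

### Step 1. Reduction to independent frequencies

We use a circulant embedding, as in [13]. Put $N'=N+L+\lceil N^{3/4}\rceil$. For given delays and phases, periodize the covariance of $(\mathbf y_n)$ with period $N'$. On the window $1,\dots,N$, only lags larger than $N^{3/4}$ of the covariances of $u$ and $v$ contribute to the change. Its squared Frobenius norm is therefore at most $CN\cdot N^{-3}(M+M^2\rho^2)\to0$.

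Both covariance matrices are bounded below, so by Pinsker's inequality the two laws are at distance $o(1)$. The same holds for $Q$. It suffices to treat a full period of the periodic model. We rename $N'$ as $N$, which changes $\theta_N$ by a factor $1+o(1)$.

A uniform phase factor is the product of a uniform phase factor and an independent sign. We condition on the former and absorb it into $\mathbf h_m$. This changes neither the assumptions, nor $\theta_N$, nor $Q$. By convexity of $d_{TV}$, it remains to treat random signs.

Take Fourier transforms at $\nu_j=j/N$ and divide by $\sqrt{s_m(\nu_j)}$. Signs and delays now act by multiplication by numbers of modulus one, which preserves $Q$. We condition on their true values and undo them. The data become

$$z_{mj}=\mathbf b_{mj}\mathbf e_j+w_{mj},\qquad\mathbf b_{mj}=\mathbf h_m(\nu_j)/\sqrt{s_m(\nu_j)},$$

with independent standard Gaussian $\mathbf e_j\in\mathbb C^K$ and $w_{mj}\in\mathbb C$.

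A *candidate* is an array $g_{mj}=\eta_me^{-2\mathrm i\pi d_m\nu_j}$. The signs $\eta_m$ and offsets $d_m$ are independent, and each $d_m$ is uniform on $L$ consecutive integers of $(-L,L)$. Then $\mathcal L=\mathbb E_g\ell_g$, where $\ell_g$ is the density with respect to $Q$ of the model with rows $g_{mj}\mathbf b_{mj}$.

### Step 2. Overlaps

Put $\alpha_{mm'}=(1+|d_m-d_{m'}|)^{-2}$. Let $n^*$ be the largest number of sensors having the same offset, so that $\sum_{m'}\alpha_{mm'}\le Cn^*$ for every $m$.

Let $\mathbf a_{mj}=\mathbf b_{mj}/(1+\|\mathbf b_{mj}\|^2)^{1/2}$, and let $\mathbf p_{mj}$ denote either $\mathbf a_{mj}^*\mathbf a_{mj}$ or $\mathbf b_{mj}^*\mathbf b_{mj}$. As functions of frequency, these matrices and their first two derivatives are $O(\rho)$. Since $2L\le N/2$, two summations by parts give

$$\Big|\sum_jg_{mj}\bar g_{m'j}\operatorname{tr}(\mathbf p_{mj}\mathbf p_{m'j})\Big|\le CN\rho^2\alpha_{mm'}\le\frac{C\Lambda}M\alpha_{mm'}.\tag{6}$$

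**Lemma 2.** *There is a set $\mathcal K$ of sensors, determined by the offsets, whose cardinality $k$ satisfies the following for large $L$.*

1. *If $m\notin\mathcal K$, then $\sum_{m'\ne m}\alpha_{mm'}\le2M/\Lambda^4$.*
2. *If $k\ge1$, then $n^*\le k$.*
3. *For every $i\ge1$, $\mathbb P(k=i)\le L^{-i/3}$.*

*Proof.* Call $m$ crowded if more than $M/\Lambda^4$ other sensors have offsets within $\Lambda^2$ of $d_m$. Choose a maximal family of crowded sensors, called centres, whose offsets differ pairwise by more than $2\Lambda^2$. Let $\mathcal K$ consist of the sensors whose offset is within $2\Lambda^2$ of that of a centre. It contains every crowded sensor, which gives the first claim.

The $\Lambda^2$-neighbourhoods of the centres are disjoint, and each contains more than $1+M/\Lambda^4$ sensors. Hence, if $k\ge1$, then $k>1+M/\Lambda^4$ and there are at most $\min(k/2,\Lambda^4)$ centres. A class of equal offsets with more than $1+M/\Lambda^4$ members lies in $\mathcal K$, which gives the second claim.

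For the third, choose the set and its centres, and condition on the offsets of the centres:

$$\mathbb P(k=i)\le(e\Lambda^4)^i\,2^i\,(5\Lambda^6/L)^{i/2}\le L^{-i/3}.\qquad∎$$

Define $\mathbf O_j=\sum_mg_{mj}\mathbf a_{mj}^*\mathbf a_{mj}$ and $\omega=\max_j\|\mathbf O_j\|$. Given the offsets, Hoeffding's inequality yields

$$\mathbb P_\eta(\omega>t)\le CN\exp\big(-ct^2/(M\rho^2)\big).\tag{7}$$

Fix a small $\delta>0$. We let $\mathcal L_1$ be the contribution to $\mathbb E_g\ell_g$ of the candidates with $n^*\le\delta M$ and $\omega\le1/2$.

### Step 3. The mean of $\mathcal L_1$

At a given frequency, normalize the $z_{mj}$ to unit variance. Their covariance is $\mathbf I+\boldsymbol\Delta$, with $\boldsymbol\Delta=\mathbf F\mathbf F^*-\mathbf D$. Here $\mathbf F$ has rows $\mathbf a_{mj}$, and $\mathbf D$ is the diagonal part of $\mathbf F\mathbf F^*$. The candidate replaces $\boldsymbol\Delta$ by $\boldsymbol\Delta'=\mathbf G\boldsymbol\Delta\mathbf G^*$, where $\mathbf G=\operatorname{diag}(g_{mj})$.

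Put $\boldsymbol\Phi=[\mathbf F,\mathbf D^{1/2}]$, $\mathbf J=\operatorname{diag}(\mathbf I_K,-\mathbf I_M)$ and $\boldsymbol\Psi=\boldsymbol\Phi^*\mathbf G\boldsymbol\Phi$. The nonzero eigenvalues $\chi_i$ of $\boldsymbol\Delta\boldsymbol\Delta'$ are those of $\mathbf J\boldsymbol\Psi\mathbf J\boldsymbol\Psi^*$. The blocks of $\boldsymbol\Psi$ are $\mathbf O_j$, two blocks of rank at most $K$ and norm $O(\sqrt{\gamma\rho})$, and an $M\times M$ block of norm $O(\rho)$. If $\omega\le1/2$, it follows that $|\chi_i|\le1/2$ and

$$\sum_i|\chi_i|^2\le\operatorname{tr}(\boldsymbol\Psi\boldsymbol\Psi^*)^2\le C(\|\mathbf O_j\|^4+\gamma^2\rho^2).$$

The Hermitian matrix

$$(\mathbf I+\boldsymbol\Delta)^{-1}+(\mathbf I+\boldsymbol\Delta')^{-1}-\mathbf I=(\mathbf I+\boldsymbol\Delta)^{-1}(\mathbf I-\boldsymbol\Delta\boldsymbol\Delta')(\mathbf I+\boldsymbol\Delta')^{-1}$$

stays invertible when $\boldsymbol\Delta,\boldsymbol\Delta'$ are scaled down to zero, so it is positive definite. Gaussian integration then shows that this frequency contributes the factor $\det(\mathbf I-\boldsymbol\Delta\boldsymbol\Delta')^{-1}$ to $\mathbb E_P\ell_g$.

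Summing $\operatorname{tr}(\boldsymbol\Delta\boldsymbol\Delta')$ over frequencies gives

$$X=\sum_{m\ne m'}\sum_jg_{mj}\bar g_{m'j}|\mathbf a_{mj}\mathbf a_{m'j}^*|^2.$$

We have $\sum_j\|\mathbf O_j\|_F^2\le|X|+C\Lambda$ and $N\gamma^2\rho^2\le C\Lambda^2/N\to0$. Therefore

$$\log\mathbb E_P\ell_g\le X+C\sum_j\|\mathbf O_j\|^4+o(1)\le C|X|+C\Lambda\omega^2+o(1).$$

By (7) and $M\rho^2\le C\Lambda/N$, every fixed exponential moment of $\Lambda\omega^2$ tends to $1$.

By (6) and Lemma 2, the terms of $X$ with $m,m'\notin\mathcal K$ form a centered quadratic form in the signs, with squared Frobenius norm at most $C/\Lambda^2$. If $n^*\le\delta M$, the other terms total at most $C\delta\Lambda k$ in absolute value. By (1) and Cauchy–Schwarz, for $\delta$ small enough,

$$(\mathbb E_P\mathcal L_1)^2\le(1+o(1))\Big(1+\sum_{i\ge1}L^{(C\delta-1/3)i}\Big)=1+o(1).$$

### Step 4. A conditional expectation

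For the remaining candidates we change the reference law to $Q_0$, under which the $z_{mj}$ are independent with unit variance. Let $\ell^0_g$ be the corresponding density, so that $\ell_g=\ell^0_g\,\mathrm dQ_0/\mathrm dQ$.

Under $P$, $\log(\mathrm dQ_0/\mathrm dQ)$ has nonpositive mean and variance at most $CN\rho^2(M+M^2\rho^2)\le C\Lambda$. Thus $\mathrm dQ_0/\mathrm dQ\le L$ w.h.p. It suffices to show that the remaining candidates contribute $o_P(1/L)$ to $\mathbb E_g\ell^0_g$.

With $\mathbf e'$ an independent copy of $\mathbf e$,

$$\ell^0_g=\mathbb E_{\mathbf e'}\prod_{m,j}\exp\big(2\operatorname{Re}(\overline{g_{mj}\mathbf b_{mj}\mathbf e'_j}\,z_{mj})-|\mathbf b_{mj}\mathbf e'_j|^2\big).$$

For a set $A$ of sensors, write $\boldsymbol\Gamma_j=\boldsymbol\Gamma_A(\nu_j)$ and

$$\mathbf x_j=\sum_{m\in A}\bar g_{mj}\mathbf b_{mj}^*z_{mj},\qquad\mathbf R_j=\sum_{m\notin A}\bar g_{mj}\mathbf b_{mj}^*\mathbf b_{mj},\qquad\mathbf q_j=\mathbf R_j\mathbf e_j.$$

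Integrating first the noise outside $A$, and then $\mathbf e'$, gives

$$\log\mathbb E[\ell^0_g\mid\mathbf e,w_A]=\sum_j\Big[(\mathbf x_j+\mathbf q_j)^*(\mathbf I+\boldsymbol\Gamma_j)^{-1}(\mathbf x_j+\mathbf q_j)-\log\det(\mathbf I+\boldsymbol\Gamma_j)\Big].\tag{8}$$

We work on the event $\Omega_0=\{\sum_j\|\mathbf e_j\|^8\le CN\}$, which holds w.h.p. We have $\|\mathbf R_j\|\le C\gamma$, and (6) bounds $\sum_j\|\mathbf R_j\|_F^2$. Hölder's inequality then gives, for all $g$ and $A$,

$$\sum_j\|\mathbf q_j\|^2\le CM\Lambda\Big(M^{-2}\sum_{m,m'\notin A}\alpha_{mm'}\Big)^{3/4}.\tag{9}$$

### Step 5. Candidates with $n^*\le\delta M$ and $\omega>1/2$

Since $\omega\le C\gamma$, such candidates exist only if $\gamma\ge c$. In that case $M\ge cN/\Lambda$, so $\Lambda^4+\log N=o(M)$.

Apply (8) and (9) with $A=\emptyset$. By Lemma 2, $(kn^*/M^2)^{3/4}\le\sqrt\delta\,k/M$, and so

$$\log\mathbb E[\ell^0_g\mid\mathbf e]\le CM\Lambda\big(\Lambda^{-4}+kn^*/M^2\big)^{3/4}\le o(M)+C\sqrt\delta\,\Lambda k.$$

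This bound does not involve the signs, and (7) gives $\mathbb P_\eta(\omega>1/2)\le CNe^{-cM}$. For small $\delta$, Lemma 2 gives $\mathbb EL^{C\sqrt\delta k}=O(1)$. The mean contribution of these candidates on $\Omega_0$ is therefore at most $e^{-cM+o(M)}=o(1/L)$. The value of $\delta$ is now fixed.

### Step 6. Candidates with $n^*>\delta M$

Fix $\delta'\in(0,\delta)$. Let $A$ be the set of sensors whose offset is shared by more than $\delta'M$ sensors. Then $|A|\ge\delta M$, and the offsets take at most $1/\delta'$ values on $A$.

Call $(A,\eta_A,d_A)$ the pattern of the candidate. A given pattern has probability at most $L^{-|A|}$. The number of patterns is at most

$$(2L)^{1/\delta'}(1+2/\delta')^M=e^{o(M\Lambda)}.$$

*The main term.* With $\mathbf q_j$ replaced by $0$, the right side of (8) is the log-likelihood ratio of the candidate on the subarray $A$. It depends only on the pattern. By Gibbs' inequality, its mean is at most that of the true log-likelihood ratio on $A$, which is

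$$\sum_j\operatorname{tr}f(\boldsymbol\Gamma_j)=ND(A)+O(1).$$

The $\mathbf x_j$ are independent, with covariances at most $C\gamma\mathbf I_K$. By (1), a deviation of $tM\Lambda$ has probability at most $2e^{-ct^2M\Lambda}$, for fixed $t\in(0,1)$. Hence w.h.p. this term is at most $ND(A)+o(M\Lambda)$ for all patterns simultaneously.

*The other terms.* By (9), $\sum_j\|\mathbf q_j\|^2\le C\delta'^{3/4}M\Lambda$. Consider the cross term $2\operatorname{Re}\sum_j\mathbf x_j^*(\mathbf I+\boldsymbol\Gamma_j)^{-1}\mathbf q_j$.

The signal part of $\mathbf x_j$ has norm at most $C\gamma\|\mathbf e_j\|$. By Cauchy–Schwarz, it contributes at most $C\delta'^{3/8}M\Lambda$. Given $\mathbf e$, the noise part contributes a centered Gaussian variable of variance at most $C\sum_j\|\mathbf q_j\|^2$. A union bound over the $(2L)^M$ candidates shows that w.h.p. it is also at most $C\delta'^{3/8}M\Lambda$ for all of them. These constants do not depend on $\delta'$.

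We have shown that w.h.p., for all the candidates of this step,

$$\log\mathbb E[\ell^0_g\mid\mathbf e,w_A]\le\theta_N|A|\Lambda+C\delta'^{3/8}M\Lambda.\tag{10}$$

For each $g$, the event (10) is determined by $(\mathbf e,w_A)$. If $\Omega$ is the intersection of these events, then $\log\mathbb E[\ell^0_g\mathbb 1_\Omega]$ satisfies the same bound. Summing over patterns, the mean contribution on $\Omega$ is at most

$$\exp\big(\big[-(1-\theta_N)\delta+C\delta'^{3/8}+o(1)\big]M\Lambda\big).$$

This is $o(1/L)$ when $\delta'$ is small. Lemma 1 completes the proof of Theorem 1. ∎

## 4. Application to spectral detection

We now show that the bound of Theorem 1 is attained. The test uses the SCM of [1], with delay steering as in [14] and the eigenvalue function of the low SNR likelihood ratio test in [3].

Put $J=\lceil\log\Lambda\rceil$ and $B=\lfloor N/J\rfloor$. Let $\vartheta_n=\frac\pi2\min\{1,Jn/N,J(N-n)/N\}$. For trial delays $\mathbf t\in\{0,\dots,L-1\}^M$, define the tapered transforms and their band averages

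$$\xi^{\mathbf t}_m(\nu)=\frac1{\sqrt N}\sum_{n=1}^N\sin(\vartheta_n)\,y_{m,n}\,e^{-2\mathrm i\pi\nu(n-t_m)},\qquad\hat{\mathbf S}^{\mathbf t}_i=\frac1B\sum_{j=(i-1)B}^{iB-1}\boldsymbol\xi^{\mathbf t}(j/N)\boldsymbol\xi^{\mathbf t}(j/N)^*,$$

for $i=1,\dots,J$. Let $\hat{\mathbf C}^{\mathbf t}_{i,A}$ be the principal submatrix of $\hat{\mathbf S}^{\mathbf t}_i$ indexed by $A$, normalized to have unit diagonal. Set

$$W(\mathbf t,A)=B\sum_{i=1}^J\ \sum_{k\le\min(J,|A|)}f\Big(\big(\lambda_k(\hat{\mathbf C}^{\mathbf t}_{i,A})-1\big)_+\Big),$$

$$T=\mathbb 1\Big\{\max_{\mathbf t,A}\big(W(\mathbf t,A)-|A|\Lambda\big)>M\Lambda/\sqrt J\Big\}.$$

The test depends only on the data and on $L$. We first treat the pure noise case, writing $\kappa=M\Lambda/N$.

**Theorem 2.** *Under $\mathcal H_0$ and Assumption 1, if $\kappa=O(1)$, then $\mathbb P(T=1)\to0$.*

*Proof.* We begin by bounding the covariance of the transforms. For one sensor, let $\mathbf R$ be the Toeplitz covariance matrix and $\mathbf R^\circ$ its $N$-periodization. The latter is diagonal in the Fourier basis, with entries $s_m(j/N)$. Put $\mathbf U=\operatorname{diag}(\sin\vartheta_n)$ and $\mathbf V=\operatorname{diag}(\cos\vartheta_n)$.

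In the entries of $\mathbf U\mathbf R\mathbf U+\mathbf V\mathbf R^\circ\mathbf V-\mathbf R^\circ$, the coefficient of $r_m(h)$ is $O(J|h|/N)$. Indeed, it equals $\cos(\vartheta_n-\vartheta_{n'})-1$ for a lag that does not wrap around. For a lag that does, both angles are $O(J|h|/N)$. Bounding row sums gives $\mathbf U\mathbf R\mathbf U\preceq\mathbf R^\circ+C(J/N)\mathbf I$.

Divide the transform of sensor $m$ in band $i$ by $\sqrt{s_m(iB/N)}$. This leaves the SCM unchanged. The whole array of transforms now has covariance at most $\upsilon\mathbf I$, with $\upsilon=1+C/J$. Moreover, $\mathbb E\hat{\mathbf S}^{\mathbf t}_i$ is diagonal and equals $\mathbf I+O(1/J)$.

Let $\mathbf Y^{\mathbf t}_i=\hat{\mathbf S}^{\mathbf t}_i-\mathbb E\hat{\mathbf S}^{\mathbf t}_i$. Its diagonal does not depend on $\mathbf t$. By (1), a net of the unit sphere and union bounds, w.h.p.

$$\max_{i,m}|(\mathbf Y^{\mathbf t}_i)_{mm}|\le\sqrt\kappa/J^3,\qquad\max_{i,\mathbf t}\|\mathbf Y^{\mathbf t}_i\|\le CJ\sqrt\kappa.\tag{11}$$

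Next, fix $A$ and $\mathbf t_A$. For each band, fix orthonormal vectors $(\mathbf v_{ik})_k$ supported on $A$, and numbers $x_{ik}\ge0$. We claim that

$$\mathbb P\big(\mathbf v_{ik}^*\mathbf Y^{\mathbf t}_i\mathbf v_{ik}\ge\upsilon x_{ik}\text{ whenever }x_{ik}>0\big)\le\exp\Big(-B\sum_{i,k}f(x_{ik})\Big).\tag{12}$$

Put $q_{ik}=x_{ik}/(1+x_{ik})$. Then $(B/\upsilon)\sum q_{ik}\mathbf v_{ik}^*\mathbf Y^{\mathbf t}_i\mathbf v_{ik}$ is a centered Gaussian quadratic form. Its eigenvalues are nonnegative and are dominated by the $q_{ik}$, each repeated $B$ times. The logarithm of its exponential moment is thus at most $B\sum(-\log(1-q_{ik})-q_{ik})$. Markov's inequality gives (12).

Take the frames $(\mathbf v_{ik})_{k\le\min(J,|A|)}$ in a $J^{-4}$-net of orthonormal frames. Take the $x_{ik}$ among the multiples of $\sqrt\kappa/J^3$ in $[0,CJ\sqrt\kappa]$. Including the choice of $A$, there are at most $\exp(CMJ^2\log J)=\exp(o(M\Lambda/J))$ possibilities. There are also $L^{|A|}$ values of $\mathbf t_A$. Hence w.h.p., every choice for which the event in (12) occurs satisfies

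$$B\sum_{i,k}f(x_{ik})\le|A|\Lambda+M\Lambda/J.$$

Given $(\mathbf t,A)$, approximate the leading eigenvectors of the submatrices of $\mathbf Y^{\mathbf t}_i$ by frames of the net. Round $(\mathbf v_{ik}^*\mathbf Y^{\mathbf t}_i\mathbf v_{ik})_+/\upsilon$ down to a grid value $x_{ik}$.

The matrix $\hat{\mathbf C}^{\mathbf t}_{i,A}-\mathbf I$ is the off-diagonal part of that submatrix, multiplied on both sides by a diagonal matrix $\mathbf I+O(1/J)$. By (11) and the min-max principle,

$$\big(\lambda_k(\hat{\mathbf C}^{\mathbf t}_{i,A})-1\big)_+\le(1+C/J)x_{ik}+C\sqrt\kappa/J^3.$$

Since $\sqrt{f(x)}/x$ decreases, $\sqrt{f(px+y)}\le p\sqrt{f(x)}+y$ for $p\ge1$ and $y\ge0$. Minkowski's inequality now gives $W(\mathbf t,A)\le|A|\Lambda+CM\Lambda/J$. This is below the threshold of the test. ∎

**Theorem 3.** *Under Assumptions 1 and 2, suppose that $\liminf\theta_N>1$. Then $\kappa=O(1)$, and under $\mathcal H_1$, $\mathbb P(T=1)\to1$ uniformly in the delays and phases.*

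*Proof.* By (5), $\kappa\le C\gamma^2\le C$. We first find a set $A$ with $|A|\ge cM$ and

$$ND(A)-|A|\Lambda\ge cN\gamma^2.\tag{13}$$

If $\gamma^2/\kappa$ exceeds a large constant, the full array has this property, by (5). Otherwise take the maximizer in (4). The inequalities $|A|\Lambda\le ND(A)\le CN|A|^2\rho^2$ give $|A|\ge cM$, and (13) follows from $\liminf\theta_N>1$.

Take $\mathbf t=\boldsymbol\tau$ and normalize as in the previous proof. The phases do not affect the eigenvalues, so we set them to zero. For $m\ne m'$, let $R_{mm'}$ be the cross-covariance of $u_m$ and $u_{m'}$. Then

$$\mathbb E\,\xi^{\boldsymbol\tau}_m(\nu)\overline{\xi^{\boldsymbol\tau}_{m'}(\nu)}=\sum_hR_{mm'}(h)e^{-2\mathrm i\pi h\nu}\Big(1+O\Big(\frac1J+\frac{|h|+L}N\Big)\Big)=\mathbf h_m(\nu)\mathbf h_{m'}(\nu)^*+o(\rho),$$

before normalization. Thus the off-diagonal part of $\mathbb E\hat{\mathbf S}^{\boldsymbol\tau}_i$ on $A$ is within $o(\gamma)$, in spectral norm, of a matrix with the same nonzero eigenvalues as $\boldsymbol\Gamma_A(iB/N)$. Its diagonal is $\mathbf I+o(1)$.

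The covariance of the data is bounded. By (1) and a net of the sphere, w.h.p.

$$\max_i\|\hat{\mathbf S}^{\boldsymbol\tau}_i-\mathbb E\hat{\mathbf S}^{\boldsymbol\tau}_i\|\le C\sqrt{MJ/B}=o(\sqrt\kappa)=o(\gamma).$$

It follows that $\lambda_k(\hat{\mathbf C}^{\boldsymbol\tau}_{i,A})-1\ge\lambda_k(\boldsymbol\Gamma_A(iB/N))-o(\gamma)$ for all $i$ and all $k\le K$. Since $0\le f'(x)\le x$, a Riemann sum gives $W(\boldsymbol\tau,A)\ge ND(A)-o(N\gamma^2)$. The result follows from (13) and $N\gamma^2\ge cM\Lambda$. ∎

Consider one white source received with the same SNR $\rho$ in unit white noises. Then $D(A)=f(|A|\rho)$. As $f(x)/x$ increases, the maximum in (4) is attained by the full array.

**Corollary 1.** *In this case, if $M=O(N)$ and $M\rho=O(1)$, Theorems 1 and 3 hold with*

$$\theta_N=\frac{N\big(M\rho-\log(1+M\rho)\big)}{M\log L}.$$

Two further observations follow from (4) and (5). First, with unequal gains the maximizing set can be a proper subarray: a sensor is useful only if the information it adds pays for its delay. Second, suppose that $M\sim N^\alpha$ with $\alpha<1$, as in [1], and that $\gamma$ is bounded below. Then $\theta_N\to\infty$. Every such signal satisfying Assumption 2 is detected, however small the lower bound on $\gamma$, for any delay range obeying (3).

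## 5. Very large arrays

When $M\Lambda\gg N$, an SNR of order $1/M$ no longer suffices. We study this range for the model

$$y_{m,n}=\sigma_m\big(\sqrt\rho\,e^{\mathrm i\varphi_m}\epsilon_{n-\tau_m}+w_{m,n}\big),\tag{14}$$

where $\epsilon$ and the $w_m$ are independent standard Gaussian white noises. The levels $\sigma_m>0$ are unknown, and $\mathcal H_0$ is $\rho=0$.

We call detection *possible* if some test has both error probabilities tending to zero, uniformly in the levels, delays and phases. We call it *impossible* if, for independent uniform delays and phases, the law of (14) is at distance $o(1)$ from that of white noise with variances $\sigma_m^2(1+\rho)$. Define

$$a^*(\beta)=\begin{cases}(\sqrt{1+\beta}-\sqrt\beta)^2,&0\le\beta\le1/3,\\(1-\beta)/2,&1/3\le\beta<1/2,\end{cases}\qquad\mu=\frac{MN\rho^2}{\sqrt L}.$$

**Theorem 4.** *In model (14), assume (3), $\log N=O(\Lambda)$, $M\Lambda/N\to\infty$ and $\log(M/N)/\Lambda\to\beta\in[0,\infty)$.*

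*(i) Let $\beta<1/2$ and $N\rho/\Lambda\to a\in(0,\infty)$. Detection is impossible if $a<a^*(\beta)$, and possible if $a>a^*(\beta)$.*

*(ii) Let $\beta>1/2$ and $\rho\to0$. Detection is impossible if $\mu\to0$, and possible in polynomial time if $\mu\to\infty$.*

The function $a^*$ inverts the decreasing function

$$\psi(a)=1-2a\quad(0<a\le1/3),\qquad\psi(a)=\frac{(1-a)^2}{4a}\quad(1/3\le a\le1).$$

The meaning of (i) is that one sensor carries about $L^{-\psi(a)}$ nats on the source waveform, while a search over waveforms costs about $N$ nats. The two branches arise as in sparse mixture detection [15], and $a=1$ is the transition point of [11]. The test in (ii) estimates neither the delays nor the waveform. It uses fourth moments, in the manner of intensity interferometry [16].

### 5.1. Proof of impossibility

In both cases $\mu\to0$ and $N\rho=O(\Lambda)$. In case (ii), moreover, $N\rho\to0$.

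Model (14) is the restriction of a model whose source has period $N+L$. We observe a full period and rename its length $N$. With $r=\rho/(1+\rho)$ and $\boldsymbol\Pi$ the cyclic shift, the rescaled records are

$$\mathbf z_m=\sqrt r\,e^{\mathrm i\varphi_m}\boldsymbol\Pi^{\tau_m}\mathbf e+\sqrt{1-r}\,\mathbf w_m\in\mathbb C^N,$$

and the null law $Q$ is standard Gaussian.

Let $\hat{\mathbf e}$ be the unitary Fourier transform of $\mathbf e$. Let $\mathcal S$ be the set of $\mathbf e$ such that

$$\big|\|\mathbf e\|^2-N\big|\le\frac N{\sqrt L},\qquad\max_j|\hat e_j|^2\le2\log N,$$

$$\max_{0<d<N}|\mathbf e^*\boldsymbol\Pi^d\mathbf e|\le\sqrt N\log N,\qquad\sum_{0<|d|<2L}|\mathbf e^*\boldsymbol\Pi^d\mathbf e|^2\le N^2.$$

These conditions hold w.h.p., by (1), a union bound and Markov's inequality. We may therefore condition the law of $\mathbf e$ on $\mathcal S$.

Given $\mathbf e$, the records are independent, with a common density $\ell_{\mathbf e}$ with respect to the standard Gaussian law. Thus $\mathcal L=\mathbb E_{\mathbf e'}\prod_m\ell_{\mathbf e'}(\mathbf z_m)$. Put $c_d=\mathbf e^*\boldsymbol\Pi^d\mathbf e'$ for $|d|<L$. For a small $\delta>0$, let $\mathcal L_1$ be the contribution of $\{\max_d|c_d|\le\delta N\}$. In upper bounds, we may integrate $\mathbf e'$ against the unconditioned Gaussian law at the cost of a factor $1+o(1)$.

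*Small overlaps.* Let $\tilde r=r/(1-r^2)$ and $\pi_d=(L-|d|)/L^2$. Gaussian integration and averaging over the phases give

$$\mathbb E_Q[\ell_{\mathbf e}\ell_{\mathbf e'}]=\frac{e^{-r\tilde r(\|\mathbf e\|^2+\|\mathbf e'\|^2)}}{(1-r^2)^N}\sum_{|d|<L}\pi_dI_0(2\tilde r|c_d|),\qquad I_0(2x)=\sum_{k\ge0}\frac{x^{2k}}{k!^2}.\tag{15}$$

On $\mathcal S\times\mathcal S$, the logarithm of the prefactor is $-\tilde r^2\|\mathbf e\|^2+O(Nr^2/\sqrt L)$, which is negative. Since $I_0(2x)\le1+x^2+x^4e^{2x}$, the $M$-th power of (15) is at most $\exp(V_1+V_2+O(\mu))$, where

$$V_1=M\tilde r^2\sum_d\pi_d(|c_d|^2-\|\mathbf e\|^2),\qquad V_2=M\tilde r^4\sum_d\pi_d|c_d|^4e^{2\tilde r|c_d|}.$$

The variable $V_1$ is a centered quadratic form in $\mathbf e'$. Its squared Frobenius norm is

$$M^2\tilde r^4\sum_{d,d'}\pi_d\pi_{d'}|\mathbf e^*\boldsymbol\Pi^{d-d'}\mathbf e|^2\le C\mu^2,$$

so $\mathbb Ee^{2V_1}\to1$.

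In $V_2$, the terms with $|c_d|^2\le N\Lambda^3$ total at most $CMr^4N^2\Lambda^6\le C\mu\Lambda^8\sqrt L/N\to0$. If $|c_d|\le\delta N$ and $\delta$ is small, each other term is at most

$$\frac{C\mu\Lambda^2L^{C\delta}}{N\sqrt L}|c_d|^2\le\frac{|c_d|^2}{NL^{1/4}}.$$

The Gaussian vector $(c_d)$ has covariance of norm at most $2N\log N$. Hence $\mathbb E\exp\big(\sum_{d\in\mathcal D}|c_d|^2/(4N\log N)\big)\le2^{|\mathcal D|}$ for every set $\mathcal D$ of lags. Summing over the possible sets $\mathcal D=\{d:|c_d|^2>N\Lambda^3\}$ gives

$$\mathbb E\big[e^{2V_2};\ \max_d|c_d|\le\delta N\big]\le(1+o(1))(1+2e^{-c\Lambda^2})^{2L}\to1.$$

By Cauchy–Schwarz, $\mathbb E_P\mathcal L_1\le1+o(1)$.

*Large overlaps.* The event $\{\max_d|c_d|>\delta N\}$ has probability at most $e^{-\delta^2N/2}$. Let $\Omega=\{\prod_m\ell_{\mathbf e}(\mathbf z_m)\le e^{\delta^2N/4}\}$. Changing measure to $Q$ gives $\mathbb E_P[\mathcal L_2\mathbb 1_\Omega\mid\mathbf e]\le e^{-\delta^2N/4}$.

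Let $\mathcal I=\mathbb E_P[\log\ell_{\mathbf e}(\mathbf z_1)\mid\mathbf e]$. The negative part of a log-likelihood ratio has mean at most $1$, so $\mathbb P(\Omega^c\mid\mathbf e)\le4(M\mathcal I+1)/(\delta^2N)$. By Lemma 1, it remains to prove that $M\mathcal I=o(N)$ uniformly on $\mathcal S$.

Write $\ell_{\mathbf e}(\mathbf z_1)=Y/L+Y'$, where $Y/L$ is the term of the true delay, averaged over the phase. By (15) and $I_0(2x)\le e^{x^2}$,

$$\mathbb EY\le I_0(2\tilde r\|\mathbf e\|^2),\qquad\mathbb EY'\le(1-1/L)(1+CNr^2\Lambda^2).$$

In case (ii), $\mathcal I\le\mathbb E\ell_{\mathbf e}-1\le C(Nr)^2\Lambda^2/L$. Hence $M\mathcal I/N\le C\mu\Lambda^2/\sqrt L\to0$.

In case (i), we have $a<1$. Put $x=|\mathbf z_1^*\boldsymbol\Pi^{\tau_1}\mathbf e|/(\|\mathbf e\|\sqrt\Lambda)$ and $x_0=(1+a)/(2\sqrt a)$. For bounded $s\ge\sqrt a$, we have $\mathbb P(x\ge s)\le L^{-(s-\sqrt a)^2+o(1)}$. On the event $G=\{x\le x_0,\ \|\mathbf z_1\|^2\ge N-N^{3/4}\}$,

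$$\log Y\le-N\log(1-r)+\frac{2\sqrt{r\Lambda}\,\|\mathbf e\|x-r\|\mathbf z_1\|^2-r\|\mathbf e\|^2}{1-r}\le(2\sqrt a\,x-a+o(1))\Lambda.$$

The maximum of $2\sqrt a\,s-a-1-(s-\sqrt a)^2$ over $[\sqrt a,x_0]$ is attained at $\min(2\sqrt a,x_0)$ and equals $-\psi(a)$. Also $(x_0-\sqrt a)^2\ge\psi(a)$. Thus $\mathbb E[Y/L;G]$ and $p=\mathbb P(G^c)$ are both at most $L^{-\psi(a)+o(1)}$.

Use $\log\ell\le\ell-1$ on $G$. On $G^c$, use Jensen's inequality and $\mathbb E\ell_{\mathbf e}\le L^C$. We obtain

$$\mathcal I\le\mathbb E[Y/L;G]+\mathbb EY'-1+p+p\log(L^C/p)\le L^{-\psi(a)+o(1)}.$$

Since $a<a^*(\beta)$ means $\beta<\psi(a)$, we have $M\mathcal I=o(N)$. ∎

### 5.2. Proof of possibility in case (i)

Choose $a'\in(a^*(\beta),a)$, with $a'>1$ if $a>1$. If $a>1$, take $t\in(1,a')$. Otherwise take

$$t=\min\Big(4a',\frac{(1+a')^2}{4a'}\Big)>1,\qquad q=(\sqrt t-\sqrt{a'})^2.$$

In the second case, direct substitution gives

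$$\max(q,\ 2q+1-t)=\psi(a')<\beta.\tag{16}$$

Choose a quantizer $\chi$ with finite range $\mathcal X\subset\mathbb C\setminus\{0\}$, such that $\mathbb E\chi(\epsilon_0)=0$, $\mathbb E|\chi(\epsilon_0)|^2=1$ and $a'':=a\,|\mathbb E\bar\epsilon_0\chi(\epsilon_0)|^2>a'$. Let $n_0=\lceil\sqrt N\rceil$. For a word $\mathbf x=(x_n)_{-L<n\le N}$ with letters in $\mathcal X$, put

$$V_m=\frac1{n_0}\sum_{n\le n_0}|y_{m,n}|^2,\qquad Z_{m,\tau}=\frac{\sum_{n>n_0}y_{m,n}\bar x_{n-\tau}}{\big(\sum_{n>n_0}|x_{n-\tau}|^2\big)^{1/2}}.$$

Say that sensor $m$ *fires* if $\max_{0\le\tau<L}|Z_{m,\tau}|^2>t\Lambda V_m$. This event is scale invariant, so we take $\sigma_m=1$. Under $\mathcal H_0$, sensors fire independently with a known probability

$$p(\mathbf x)\le L(1+t\Lambda/n_0)^{-n_0}\le2L^{1-t}.$$

Reject $\mathcal H_0$ if, for some word, the number of firing sensors has binomial upper tail probability at most $e^{-N}|\mathcal X|^{-(N+L)}$. The false alarm probability is at most $e^{-N}$.

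Under $\mathcal H_1$, take $x_n=\chi(\epsilon_n)$ and condition on $\epsilon$. A lagged product sum splits into two sums of independent terms. Bernstein's inequality therefore shows that w.h.p., uniformly in the delays:

- the $Z_{m,\tau}$ of one sensor have unit variances and correlations $o(1)$;
- $|\mathbb EZ_{m,\tau_m}|^2=(a''+o(1))\Lambda$, and the other means are $o(\sqrt\Lambda)$;
- $\sum_{n\le n_0}|\epsilon_{n-\tau_m}|^2\le2n_0$.

Given $\epsilon$, the sensors are independent, and $V_m$ is independent of the $Z_{m,\tau}$.

If $a>1$, each sensor fires with probability $1-o(1)$. The null probability that $M/2$ sensors fire is at most $2^M(2L^{1-t})^{M/2}\le e^{-cM\Lambda}$. As $M\Lambda\gg N$, the test rejects w.h.p.

Now let $a\le1$. Let $p_1(u)$ and $p_0(u)$ be the probabilities that $\max_\tau|Z_{m,\tau}|^2>u$, with and without the signal. Anderson's inequality [18] states that shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. It gives $p_1\ge p_0$. Applied to the coordinates $\tau\ne\tau_m$, it also gives

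$$p_1(u)\ge p_0(u)-e^{-u}+\mathbb P\Big(u<|Z_{m,\tau_m}|^2\le2u,\ \max_{\tau\ne\tau_m}|Z_{m,\tau}|^2\le u\Big).$$

For $u=(t+o(1))\Lambda$, the first condition has probability $L^{-(\sqrt t-\sqrt{a''})^2+o(1)}$. Given such a value of $Z_{m,\tau_m}$, the other coordinates still have means $o(\sqrt\Lambda)$. The second condition then fails with probability at most $L^{1-t+o(1)}\to0$. Hence $p_1(u)\ge p_0(u)+4L^{-q}$ for these $u$.

The signal also increases $V_m$ stochastically. It multiplies $\mathbb Ee^{-t\Lambda V_m}$ by a factor at least $e^{-2t\rho\Lambda}$. Since $p_0(u)-p_0(u')\le L(e^{-u}-e^{-u'})$ for $u<u'$, a monotone coupling shows that this lowers $\mathbb Ep_0(t\Lambda V_m)$ by at most $CL^{1-t}\rho\Lambda=o(L^{-q})$. As $V_m\to1$ in probability, each sensor fires with probability at least $p(\mathbf x)+2L^{-q}$.

By Bernstein's inequality, the count exceeds $M(p(\mathbf x)+L^{-q})$ w.h.p. The null tail at that level is at most

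$$\exp\Big(-\frac{cML^{-2q}}{L^{1-t}+L^{-q}}\Big)\le\exp(-NL^c),$$

by (16). The test rejects w.h.p. ∎

### 5.3. Proof of possibility in case (ii)

Let $\mathbf y_m\in\mathbb C^N$ be the record of sensor $m$, and put $\boldsymbol\Phi_m=N\mathbf y_m\mathbf y_m^*/\|\mathbf y_m\|^2-\mathbf I$. Define

$$U=\sum_{m\ne m'}\operatorname{tr}\big(\boldsymbol\Phi_m\,\mathcal A\boldsymbol\Phi_{m'}\big),\qquad\mathcal A\boldsymbol\Phi=\sum_{|d|<L}\boldsymbol\Pi^d\boldsymbol\Phi\boldsymbol\Pi^{-d}.$$

Thus $U$ is the centered sum of squared normalized cross-correlations, over all pairs and lags. The operator $\mathcal A$ is self-adjoint, with squared Hilbert–Schmidt norm $(2L-1)N^2$.

Take $\sigma_m=1$, put $\mathcal E=N\rho$, and condition on $\epsilon$. Let $\mathbf s_m$ be the signal in $\mathbf y_m$. By (1), w.h.p. and uniformly in the delays, $\|\mathbf s_m\|^2$ and $|\mathbf s_m^*\boldsymbol\Pi^{\tau_m-\tau_{m'}}\mathbf s_{m'}|$ equal $(1+o(1))\mathcal E$. Also $|\mathbf s_m^*\boldsymbol\Pi^d\mathbf s_m|\le\rho\sqrt N\log N$ for $0<d<N$.

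Rotational symmetry and the Poisson representation of a noncentral chi-square variable give

$$\mathbb E\boldsymbol\Phi_m=\zeta_m\big(\mathbf s_m\mathbf s_m^*-\|\mathbf s_m\|^2\mathbf I/N\big),\qquad\zeta_m=\mathbb E\frac N{N+1+\mathrm{Poisson}(\|\mathbf s_m\|^2)}\to1.$$

Since $L=o(N)$, it follows that

$$\mathbb EU\ge M^2\mathcal E^2/2,\qquad\|\mathcal A\,\mathbb E\boldsymbol\Phi_m\|_F^2\le C\mathcal E^2L\log^2N.$$

For Hermitian $\mathbf G$, the gradient of $\operatorname{tr}(\mathbf G\boldsymbol\Phi_m)$ has norm at most $4N\|\mathbf G\mathbf y_m\|/\|\mathbf y_m\|^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}\operatorname{tr}(\mathbf G\boldsymbol\Phi_m)\le C(1+\mathcal E)\|\mathbf G\|_F^2$. Split $U-\mathbb EU$ into its bilinear and linear parts in the independent centered matrices $\boldsymbol\Phi_m-\mathbb E\boldsymbol\Phi_m$. We obtain

$$\operatorname{Var}U\le C(1+\mathcal E)^2M^2N^2L+C(1+\mathcal E)M^3\mathcal E^2L\log^2N.$$

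Now $\mu=M\mathcal E^2/(N\sqrt L)$, and $\mu/(1+\mathcal E)\ge\frac12\min\big(\mu,M/(N\sqrt L)\big)\to\infty$. Hence $\operatorname{Var}U=o(M^4\mathcal E^4)$, and $U/(MN\sqrt L)\ge\mu/4$ w.h.p.

Under $\mathcal H_0$, the same computation shows that $U/(MN\sqrt L)$ is centered with bounded variance. Comparing it with $\sqrt\mu$ gives a consistent test. ∎

The boundary cases $\theta_N\to1$, $a=a^*(\beta)$ and $\beta=1/2$ are not covered. We also leave open whether the thresholds of Theorem 3 and Theorem 4(i) can be approached in polynomial time.
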